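\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fcut}{f_{\mathrm{cut}}}

\title{The Excess-Ratio Barrier in Fair Submodular Maximization:\\ Multi-Pass Hardness and Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair summary must include a prescribed number of items from each group. If the objective is non-monotone and submodular, these mandatory items can destroy the value of the others. El Halabi et al.\ (NeurIPS 2020) quantified this effect by the \emph{excess ratio} $q$ and proved that one pass with sublinear memory cannot beat the approximation ratio $q$. Their hard instances become easy with a second pass. We ask: \textit{How much do more passes and more memory help?}

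We answer this question up to a constant factor. For summaries of size $k$, the optimal ratio with $p\ge2$ passes and memory $s$ is
\[
\Theta\Big(\min\Big\{1,\ q+\sqrt{\log(ps)/k}\Big\}\Big),
\]
provided that $s$ is at least a large constant times $k$ and $ps\ge k^3$. In particular, exceeding $1-e^{-q}\le q$ by a constant takes $\Omega(n/p)$ memory on streams of length $n$, already for $k=O(\log n)$. The lower bound uses two groups and holds even if the algorithm knows the objective in advance and has unlimited computation. Two passes suffice to match it. If the objective is known in advance, one pass nearly suffices.
\end{abstract}

\section{Introduction}

Many data summarization tasks ask for at most $k$ items that maximize a submodular function. When the items carry a sensitive attribute, one often also requires that each group be adequately represented. In a standard formulation~\cite{CHV18}, each of the $n$ items has a color $c$, and the summary must contain between $\ell_c$ and $u_c$ of the $n_c$ items of that color.

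El Halabi, Mitrovi\'c, Norouzi-Fard, Tardos and Tarnawski~\cite{EMNTT20} initiated the study of this problem in data streams. For monotone objectives they reduced it, without loss, to maximization over a matroid. For non-monotone objectives they found an obstacle, measured by the \emph{excess ratio}
\[
q=1-\max_c \ell_c/n_c .
\]
They gave a one-pass $\Omega(q)$-approximation with $O(k)$ memory, and showed that a one-pass $(q+\epsilon)$-approximation needs $\Omega(n)$ memory.

That lower bound rests on surprise. A constant number of mandatory items arrive last, and only then can the algorithm learn which earlier item keeps its value in their presence. A second pass solves these instances exactly. The argument also needs the objective to be hidden on items that have not yet arrived. It is therefore natural to hope that a few more passes, or an explicitly given objective, would remove the dependence on $q$. We show that this takes resources exponential in $k$, and we determine the trade-off.

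\subsection{Our contribution}

\paragraph{Hardness for any number of passes}
A $p$-pass algorithm with $s$ bits of memory and ratio $1-e^{-q}+4\epsilon$ must have
\[
ps=\Omega\big(\epsilon^5e^{\epsilon^2k/12}\big)
\]
whenever $k\ge12/\epsilon^2$ (Theorem~\ref{thm:hard}). For constant $\epsilon$ this gives $s=\Omega(n/p)$ with $k=O(\log n)$. The result strengthens \cite[Theorem~5.1]{EMNTT20} in three respects: it allows many passes, it allows the objective to be known in advance, and its threshold $1-e^{-q}$ is strictly below $q$ for all $q>0$. In exchange, $k$ must grow logarithmically with $n$. Our algorithms show that this is unavoidable for small $q$. The hardness persists if the output may miss the lower bounds by $\epsilon k/2$ items.

\paragraph{A matching two-pass algorithm}
For every $\alpha\in(0,1]$ we give a two-pass $\alpha/80$-approximation with memory $O(k\alpha^{-2}e^{2\alpha^2k})$ (Theorem~\ref{thm:two}). It satisfies the fairness constraints exactly, needs only the usual value oracle, and works even when $q=0$. For example, it achieves $\Omega(1/\sqrt k)$ in polynomial time with $O(k^2)$ memory. Together, the two results give the tight trade-off stated in the abstract (Corollary~\ref{cor:tight}).

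\paragraph{One pass with a known objective}
Suppose that the objective is known in advance and the number of colors is bounded. Then one pass achieves the same trade-off, up to a factor $\log(1/\alpha)$ in the exponent and a logarithmic dependence on the range of the objective (Theorem~\ref{thm:one}). So in the model where we prove it, our lower bound is nearly tight even for $p=1$.

\subsection{Additional related work}

The constant in the one-pass $\Omega(q)$-approximation of~\cite{EMNTT20} is inherited from an algorithm for matroids, originally that of~\cite{FKK18}. With the recent algorithm of Hajiaghayi, Mittal and Monemizadeh~\cite{HMM26} and unlimited queries, the ratio becomes about $0.3178q$. They also show that $0.3178$ is optimal for partition matroids in one pass with near-linear memory. Fairness combined with a matroid constraint is studied in~\cite{EFNTT23,ETNV24}. The two-pass algorithms given there violate the lower bounds by a constant factor.

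In the offline setting, Vondr\'ak~\cite{Von13} showed that non-monotone maximization over matroid bases has no constant approximation with subexponentially many queries. In our terms, his threshold is $q$ when $1/q$ is an integer. Oveis Gharan and Vondr\'ak~\cite{OV11} lowered it to $1-e^{-q}$, and~\cite{ETNV24} proves query hardness for fairness constraints. These bounds also apply to streaming algorithms that make few queries. They give no lower bound on memory: the instances of~\cite{Von13,OV11} have $n=O(k)$ for fixed parameters, so they can be stored in full. On the positive side, Inamdar~\cite{Ina26} achieves $1-1/e-\epsilon$ offline, for every $q$, in time $n\cdot2^{O((k^2/\epsilon)\log(k/\epsilon))}$.

Our construction borrows the cut gadgets of~\cite{Von13,OV11}. The idea of hiding a good solution in a multi-party disjointness instance was used by Dobzinski and Vondr\'ak~\cite{DV13} for auctions, and by McGregor and Vu~\cite{MV19} for the multi-pass threshold $1-1/e$, which is our case $q=1$. List-decodable codes were used to make oracle lower bounds explicit in~\cite{DV12}. We use such a code to describe which mandatory items a good solution leaves out. The rate of this code turns out to be the right exponent for the problem.

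\section{Preliminaries}

Let $V$ be a set of $n$ elements. Throughout, $f$ is non-negative, has $f(\emptyset)=0$, and is \emph{submodular}: $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$. By non-negativity, each of $f(X\cup Y)$ and $f(X\cap Y)$ is at most $f(X)+f(Y)$. We refer to both facts as \emph{subadditivity}. We write $f(e\mid X)=f(X\cup\{e\})-f(X)$.

\paragraph{Fair submodular maximization}
The colors partition $V$ into $V_1,\dots,V_C$, with $n_c=|V_c|$. The feasible sets are
\[
\cF=\{S\subseteq V:\ |S|\le k,\ \ \ell_c\le|S\cap V_c|\le u_c\text{ for all }c\}.
\]
We assume $\cF\neq\emptyset$, so $\sum_c\ell_c\le k$, and we fix a maximizer $O$ of $f$ over $\cF$. An algorithm has \emph{ratio} $\alpha$ if it always outputs a set $S\in\cF$ and $\EE f(S)\ge\alpha f(O)$.

\paragraph{Streaming models}
The algorithm knows $k$ and the bounds $\ell_c,u_c$. The elements come from a finite universe $U\supseteq V$ and arrive with their colors, in the same adversarial order in each pass. In the usual \emph{oracle model}, the algorithm may evaluate $f$ on sets of elements that it currently holds. In the \emph{known-objective model}, $f$ is a non-negative submodular function on all of $2^U$ and may be evaluated anywhere. The stream then reveals only which elements are present and what their colors are. Lower bounds in the second model also hold in the first.

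Memory is the size of the state kept between arrivals. Unless we say bits, it is measured in words of $O(\log(|U|+k))$ bits. In Theorems~\ref{thm:prior}(a) and~\ref{thm:one}, a function value also counts as one word.

\paragraph{Known results}
We use the following three statements.

\begin{theorem}[{\cite[Theorems 4.4 and 5.3]{EMNTT20}}]\label{thm:prior}
In the oracle model there are one-pass algorithms with $O(k)$ memory that have (a) ratio $1/4$ for monotone $f$, and (b) ratio at least $q/6$ for general $f$. The latter makes $O(k)$ oracle calls per element.
\end{theorem}

\begin{lemma}[{\cite[Lemma 2.2]{BFNS14}}]\label{lem:bfns}
Let $g$ be non-negative and submodular. If no element belongs to a random set $Y$ with probability more than $1-\alpha$, then $\EE g(Y)\ge\alpha g(\emptyset)$.
\end{lemma}

In \emph{$r$-party disjointness}, player $j\in[r]$ holds a set $X_j\subseteq[N]$. In the NO case the sets are pairwise disjoint. In the YES case they all contain one index $i^*$ and are otherwise disjoint.

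\begin{theorem}[\cite{Gro09,Jay09}]\label{thm:disj}
A randomized blackboard protocol that distinguishes the two cases with probability at least $2/3$ communicates $\Omega(N/r)$ bits in total.
\end{theorem}

\section{Warm-up: A Gap for Directed Cuts}\label{sec:warm}

We first build instances with a gap of about $q$. They have a small set $K$ of red elements, of which a feasible solution leaves out exactly $m$. Each blue element has a subset of $K$ that it would like to be left out. A good solution needs many blue elements that agree on this subset. Storing $K$ does not help, because the difficulty lies in finding the agreement.

Fix $q\in[0,1]$, $\epsilon\in(0,1/4]$, and integers $k\ge12/\epsilon^2$ and $1\le N\le e^{\epsilon^2k/12}$. Set
\[
r=\lceil5/\epsilon^2\rceil,\qquad t=\lceil k/2\rceil,\qquad m=\lceil\max\{q,\epsilon\}\,t\rceil,\qquad\rho=m/t .
\]
Then $r\le t$ and $r+t\le k$, and
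\begin{equation}\label{eq:par}
\max\{q,\epsilon\}\le\rho\le q+\epsilon+\frac1t,\qquad\qquad\frac1t+\frac1{r-1}\le\epsilon .
\end{equation}
Let $|K|=t$. We need $N$ subsets of $K$ such that no single choice of omitted elements suits many of them.

\begin{lemma}\label{lem:code}
There are sets $A_1,\dots,A_N\subseteq K$ of size $m$ such that, for all $I\subseteq[N]$ with $|I|\le r$ and all $Z\subseteq K$ with $|Z|=m$,
\[
\sum_{i\in I}|A_i\cap Z|\le(\rho+\epsilon)\,rm .
\]
\end{lemma}

Random sets have this property; see Appendix~\ref{app:code}.

The universe is $U=K\cup\{v_{j,i},w_{j,i}:j\in[r],\,i\in[N]\}$. Given a disjointness input $X_1,\dots,X_r$, the stream starts with $K$ and continues with one block per player. For each $i\in[N]$, block $j$ contains $v_{j,i}$ if $i\in X_j$, and the dummy $w_{j,i}$ otherwise. Thus $n=rN+t$. The elements of $K$ are red and all others are blue. The bounds are
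\[
\ell_{\rm red}=u_{\rm red}=t-m,\qquad\ell_{\rm blue}=0,\qquad u_{\rm blue}=r .
\]
They imply $|S|\le k$, and the excess ratio is $\rho\ge q$.

Draw an arc from each $v_{j,i}$ to every element of $A_i$. This graph on $U$ does not depend on the players' input. Its directed cut function is
\[
\fcut(S)=\sum_{z\in K\setminus S}d_S(z),\qquad\text{where}\quad d_S(z)=|\{v_{j,i}\in S:z\in A_i\}| .
\]

\begin{lemma}\label{lem:cut}
The maximum of $\fcut$ over $\cF$ is $rm$ in the YES case, and at most $(q+3\epsilon)rm$ in the NO case.
\end{lemma}

\begin{proof}
No feasible set has value above $rm$. In the YES case, $S^*=\{v_{1,i^*},\dots,v_{r,i^*}\}\cup(K\setminus A_{i^*})$ attains this value. In the NO case, the at most $r$ elements $v_{j,i}$ of a feasible set $S$ have distinct indices $i$. So Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:load}
\sum_{z\in Z}d_S(z)\le(\rho+\epsilon)rm\qquad\text{for every $Z\subseteq K$ of size $m$.}
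\end{equation}
Take $Z=K\setminus S$ and apply~\eqref{eq:par}.
\end{proof}

\section{Multi-Pass Hardness}\label{sec:hard}

To widen the gap, we make blue elements with different indices interfere, while those with the same index remain additive. Let $\omega\in[r]^N$ be uniformly random, and call $v_{j,i}$ \emph{active} if $\omega_i=j$. On the same universe, define
\begin{equation}\label{eq:f}
f(S)=\sum_{z\in K\setminus S}\ \Pr_\omega\big[\,S\text{ contains an active }v_{j,i}\text{ with }z\in A_i\,\big].
\end{equation}
This function is also independent of the players' input.

\begin{lemma}\label{lem:gap}
The function $f$ is non-negative and submodular on $2^U$. Its maximum over $\cF$ is $m$ in the YES case, and at most $(1-e^{-q}+3\epsilon)m$ in the NO case.
\end{lemma}

An algorithm that beats this gap lets the players solve disjointness by passing its memory around. This yields our main result.

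\begin{theorem}[Multi-pass hardness]\label{thm:hard}
Let $q\in[0,1]$ and $\epsilon\in(0,1/4]$, and let $k\ge12/\epsilon^2$ and $1\le N\le e^{\epsilon^2k/12}$ be integers. Consider two-color instances with cardinality bound $k$, excess ratio at least $q$, and $n=\lceil5/\epsilon^2\rceil N+\lceil k/2\rceil$ elements. If a $p$-pass algorithm with $s$ bits of memory has ratio $1-e^{-q}+4\epsilon$ on these instances, then
\[
ps=\Omega(\epsilon^5N),
\]
where the hidden constant is absolute. This holds in the known-objective model. For ratio $q+4\epsilon$ it holds even when the objective is the cut function of a fixed unweighted directed graph.
\end{theorem}

For constant $\epsilon$ and large $N$, the choice $k=\lceil12\epsilon^{-2}\ln N\rceil$ gives $n=\Theta(N)$, $k=O(\log n)$ and $s=\Omega(n/p)$.

Lemma~\ref{lem:gap} and Theorem~\ref{thm:hard} are proved in Appendices~\ref{app:gap} and~\ref{app:hard}. There we also treat algorithms that succeed with probability $2/3$. We further show that, with $6\epsilon$ in place of $4\epsilon$, the threshold $1-e^{-q}$ applies to algorithms that may miss the lower bounds by $\epsilon k/2$ elements.

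\section{Two-Pass Streaming Algorithm}\label{sec:two}

We now show that the exponent $\epsilon^2k$ has the right order. Call a color \emph{scarce} if $n_c<2\ell_c$. From here on, $K$ denotes the set of all elements of scarce colors. Since $|K|\le2k$, the first pass can store $K$.

Let $\mu$ be the uniform distribution over the sets $T\subseteq K$ that have exactly $\ell_c$ elements of each scarce color $c$. Such a set defines a \emph{residual instance}. Its ground set is $V\setminus K$, its cardinality bound is $k-|T|$, and the remaining colors keep their bounds. Its objective is $f_T(S)=f(S\cup T)$ for $S\ne\emptyset$, with $f_T(\emptyset)=0$. Lowering the value at $\emptyset$ preserves submodularity. The residual instance has excess ratio at least $1/2$, so the algorithm $\cA$ of Theorem~\ref{thm:prior}(b) has ratio $1/12$ on it.

It remains to choose $T$. We would retain an $\Omega(\alpha)$ fraction of the optimum if $T$ avoided each element of $K\setminus O$ with probability at least $\alpha$. Guessing a particular $\alpha$ fraction of $K\setminus O$ can take $e^{\Omega(\alpha k)}$ trials. However, we only need a small bias, and a small bias is statistically hard to detect. We bound the second moment of the likelihood ratio, as in lower bounds for detecting planted sets~\cite{ABDL10}, and find that the exponent is quadratic in $\alpha$.

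\begin{lemma}\label{lem:key}
Let $P=O\setminus K$. For every $\alpha\in(0,1]$,
\[
\Pr_{T\sim\mu}\Big[f(P\cup T)\ge\frac\alpha4f(O)\Big]\ \ge\ \frac{\alpha^2}{16}\,(1+\alpha^2)^{-|K|}.
\]
\end{lemma}

Hence it is enough to try independent uniform choices of $T$.

\begin{algorithm}[h]
\caption{\textsc{Sample-and-Complete}}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Pass 1:} store the first $2\ell_c$ elements of each color $c$, and so determine $K$
\State draw $T_1,\dots,T_R$ independently from $\mu$, where $R=\lceil16\alpha^{-2}e^{2\alpha^2k}\rceil$
\State \textbf{Pass 2:} for all $j$ in parallel, run $\cA$ on the residual instance of $T_j$ to obtain $S_j$
\State \Return the best feasible set among all $S_j\cup T_j$ and all $T_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two passes]\label{thm:two}
For every $\alpha\in(0,1]$, Algorithm~\ref{alg:two} has ratio $\alpha/80$ in the oracle model, regardless of the excess ratio and the number of colors. Its memory and its number of oracle calls per element are $O(k\alpha^{-2}e^{2\alpha^2k})$.
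\end{theorem}

The runs of $\cA$ do not interact, so they can also be spread over several passes. As in the lower bound, only the product of passes and memory matters.

\begin{corollary}[Tight trade-off]\label{cor:tight}
There is an absolute constant $c_0$ such that the following holds for all $q\in[0,1]$ and all integers $k\ge1$, $p\ge2$ and $s\ge c_0k$ with $ps\ge k^3$. On instances with cardinality bound $k$ and excess ratio at least $q$, the best ratio of a $p$-pass algorithm with memory $s$ is
\[
\Theta\Big(\min\Big\{1,\ q+\sqrt{\log(ps)/k}\Big\}\Big),
\]
in both the oracle model and the known-objective model.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:two}.

\section{One-Pass Algorithm for Known Objectives}\label{sec:one}

In the oracle model, Corollary~\ref{cor:tight} fails for $p=1$ by \cite[Theorem~5.1]{EMNTT20}. We show that knowing the objective almost replaces the first pass, although the algorithm learns only at the end which elements are mandatory.

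The analysis asks whether a small set of additional elements can destroy the value of $O$. If so, we guess $d$ of these elements by random separation~\cite{CCC06} and forbid them. We then maximize a monotone lower bound on $f$, which the mandatory elements cannot hurt. If not, we can replace $f$ by a function whose marginals are only mildly negative. We then store enough value that $k$ mandatory elements cannot destroy all of it.

Let $\gamma=\log_2(2C)$, and let $\Delta$ be the ratio between the largest and the smallest positive value of $f$.

\begin{theorem}[One pass, known objective]\label{thm:one}
For every integer $1\le d\le k/\gamma$, there is a one-pass algorithm in the known-objective model with ratio $\Omega\big(\sqrt{d/(\gamma k)}\big)$, regardless of the excess ratio. It uses $O\big(k(8k/d)^d+k^2\log(2\Delta)\big)$ memory.
\end{theorem}

The algorithm is given in Appendix~\ref{app:one}; it does not run in polynomial time. For bounded $C$ and $d\approx\alpha^2k$, it has ratio $\Omega(\alpha)$, and the exponent in its memory bound is $O(\alpha^2k\log(2/\alpha))$. For $q\ll\alpha$, Theorem~\ref{thm:hard} requires an exponent of $\Omega(\alpha^2k)$.

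\section{Conclusion}

The excess ratio limits fair non-monotone maximization even with many passes and full knowledge of the objective. With at least two passes, the optimal ratio is of order $q+\sqrt{\log(ps)/k}$. We have not determined the exact multi-pass constant for a fixed $q$, and we do not claim that $1-e^{-q}$ is optimal. We also leave open whether the logarithmic losses in Theorem~\ref{thm:one} are necessary.

\section*{Broader Impact}

This work is theoretical. Our lower bounds are most severe when a quota requires nearly all members of some group. They are worst-case statements and are not an argument against fairness constraints. If no quota exceeds half of its group, a constant ratio is already available in one pass.

\appendix

\section{Multi-Pass Hardness -- Proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

Choose $A_1,\dots,A_N$ independently and uniformly among the $m$-subsets of $K$. Fix $Z$ and a nonempty $I$, and let $X=\sum_{i\in I}|A_i\cap Z|$. Each summand counts the successes in $m$ draws without replacement from a population with a $\rho$ fraction of successes. By \cite[Theorem~4]{Hoe63}, its moment generating function is at most the one for draws with replacement. So for $\theta\ge0$,
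\[
\EE e^{\theta X}\le(1-\rho+\rho e^\theta)^{|I|m}\le(1-\rho+\rho e^\theta)^{rm}.
\]
Hence $X$ obeys the Chernoff bound for a binomial variable with mean $\rho rm$. Since $\epsilon/\rho\le1$,
\[
\Pr[X>(\rho+\epsilon)rm]\le\exp\big(-(\epsilon/\rho)^2\rho rm/3\big)=\exp(-\epsilon^2rt/3).
\]
There are at most $N^r\le\exp(\epsilon^2rt/6)$ choices of $I$, and at most $2^t<e^{5t/6}\le\exp(\epsilon^2rt/6)$ choices of $Z$. By the union bound, all the inequalities hold with positive probability. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

The function $f$ is a non-negative combination of functions $S\mapsto\mathbf 1[z\notin S]\cdot\mathbf 1[S\cap E\neq\emptyset]$ with $z\notin E$. For such a function, the marginal of $e\in E$ is $\mathbf 1[z\notin S,\ S\cap E=\emptyset]$, the marginal of $z$ is $-\mathbf 1[S\cap E\ne\emptyset]$, and all other marginals are zero. Each is non-increasing in $S$, so $f$ is submodular.

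For feasible $S$, the sum~\eqref{eq:f} has $m$ terms, so $f(S)\le m$. In the YES case one of $v_{1,i^*},\dots,v_{r,i^*}$ is always active. So the set $S^*$ from Lemma~\ref{lem:cut} has value $m$.

In the NO case the elements $v_{j,i}\in S$ have distinct indices $i$. They are therefore active independently, each with probability $1/r$. Let $Z=K\setminus S$ and $x=\frac1{rm}\sum_{z\in Z}d_S(z)$. By concavity and the inequality $1-1/r\ge e^{-1/(r-1)}$,
\[
f(S)=\sum_{z\in Z}\Big(1-(1-1/r)^{d_S(z)}\Big)\le m\big(1-(1-1/r)^{rx}\big)\le m\big(1-e^{-x-x/(r-1)}\big).
\]
We have $x\le1$, and $x\le\rho+\epsilon$ by~\eqref{eq:load}. So~\eqref{eq:par} gives $x+x/(r-1)\le q+3\epsilon$. Finally, $1-e^{-q-3\epsilon}\le1-e^{-q}+3\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $\beta=1-e^{-q}+3\epsilon$. The players simulate the algorithm on the stream of Section~\ref{sec:warm} with objective~\eqref{eq:f}. They all know $f$ on $2^U$, so evaluations need no communication. Player~1 supplies $K$ and block~1, and player $j>1$ supplies block $j$. After each block, its owner writes the memory state on the blackboard. One simulation costs at most $prs$ bits, and the last player learns the output $S$.

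In the NO case we always have $f(S)\le\beta m$. In the YES case we have $f(S)\le m$ and $\EE f(S)\ge(\beta+\epsilon)m$, so $\Pr[f(S)>\beta m]\ge\epsilon$. The players run $\lceil2/\epsilon\rceil$ independent simulations and answer YES if some output has value above $\beta m$. They err with probability at most $e^{-2}<1/3$. Theorem~\ref{thm:disj} gives $prs/\epsilon=\Omega(N/r)$, and so
\[
ps=\Omega(\epsilon N/r^2)=\Omega(\epsilon^5N).
\]
For cut functions, repeat the argument with $\fcut/r$, with $\beta=q+3\epsilon$, and with Lemma~\ref{lem:cut}. \qed

\paragraph{Success with probability $2/3$}
Suppose the algorithm returns a feasible set of the stated quality only with probability $2/3$. Then a single simulation is already correct with probability $2/3$ in both cases, and the same bound follows.

\paragraph{Violated lower bounds}
Suppose the output respects the upper bounds but may miss the lower bounds by $\epsilon k/2\le\epsilon t$ elements. Then $m\le|K\setminus S|\le m+\epsilon t\le2m$.

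In the NO case, let $Z$ consist of the $m$ elements of $K\setminus S$ with the largest $d_S(z)$. They contribute at most $\beta m$, as in Appendix~\ref{app:gap}. By~\eqref{eq:load}, every other $z\in K\setminus S$ contributes at most $d_S(z)/r\le\rho+\epsilon\le2\rho$. So $f(S)\le\beta m+2\rho\epsilon t=(\beta+2\epsilon)m$.

In the YES case, $f(S)\le2m$. If $\EE f(S)\ge(\beta+3\epsilon)m$, then $f(S)>(\beta+2\epsilon)m$ with probability at least $\epsilon/2$. Doubling the number of simulations proves the bound for ratio $1-e^{-q}+6\epsilon$.

\section{Two-Pass Algorithm -- Proofs}\label{app:two}

\subsection{Proof of Lemma~\ref{lem:key}}

We may assume $f(O)>0$. The set $O$ has at least $\ell_c$ elements of each scarce color. Hence, for every $T$ in the support of $\mu$, the set $P\cup T$ is feasible and $f(P\cup T)\le f(O)$.

We compare $\mu$ with a biased distribution $\nu$. Let $D$ contain each element of $K\setminus O$ independently with probability $\alpha$. Then draw $T$ from $\mu$ conditioned on $T\cap D=\emptyset$. This event has positive probability because $D\cap O=\emptyset$. Let $\nu$ be the resulting law of $T$.

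\begin{claim}\label{cl:value}
$\EE_{T\sim\nu}f(P\cup T)\ge\frac\alpha2f(O)$.
\end{claim}

\begin{proof}
Fix $D$. For each scarce color $c$, order $V_c\setminus D$ uniformly at random. Put its first $\ell_c$ elements in $T$ and its last $\ell_c$ elements in $T'$. Both $T$ and $T'$ have the required conditional law. Since $n_c<2\ell_c$, we have $T\cup T'=K\setminus D$. By subadditivity,
\[
f(P\cup T)+f(P\cup T')\ge f(P\cup(K\setminus D))=f(O\cup Y),\qquad\text{where }Y=(K\setminus O)\setminus D .
\]
Now average over $D$. No element lies in $Y$ with probability more than $1-\alpha$. So Lemma~\ref{lem:bfns}, applied to $g(Y)=f(O\cup Y)$, gives $\EE f(O\cup Y)\ge\alpha f(O)$.
\end{proof}

\begin{claim}\label{cl:chi}
$\sum_T\nu(T)^2/\mu(T)\le(1+\alpha^2)^{|K|}$.
\end{claim}

\begin{proof}
Both distributions are products over the scarce colors, so the sum factorizes and we may assume $K=V_c$. Let $b=n_c-\ell_c$ and $a=|V_c\setminus O|\le b$. Under $\mu$, the probability that $T$ avoids a given set of size $j\le b$ is
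\[
\pi(j)=\binom bj\Big/\binom{n_c}j=\prod_{i=0}^{j-1}\frac{b-i}{n_c-i}.
\]
For $j>b$ it is $\pi(j)=0$. We have $\nu(T)/\mu(T)=\EE_D\big[\mathbf 1[T\cap D=\emptyset]/\pi(|D|)\big]$. Square this identity and average over $T\sim\mu$. With $D'$ an independent copy of $D$, we get
\[
\sum_T\frac{\nu(T)^2}{\mu(T)}=\EE_{D,D'}\ \frac{\pi(|D\cup D'|)}{\pi(|D|)\,\pi(|D'|)} .
\]
Next,
\[
\frac{\pi(|D\cup D'|)}{\pi(|D|)}\le\frac{\pi(|D'|)}{\pi(|D\cap D'|)} .
\]
Indeed, if the left side is nonzero, then each side is a product of $|D'\setminus D|$ consecutive factors $\frac{b-i}{n_c-i}$. These factors are non-increasing in $i$, and the left product starts at $i=|D|\ge|D\cap D'|$.

Finally, $|D\cap D'|$ is binomial with parameters $a$ and $\alpha^2$. Using $\binom aj\le\binom bj$,
\[
\sum_T\frac{\nu(T)^2}{\mu(T)}\le\EE\,\frac1{\pi(|D\cap D'|)}\le\sum_{j=0}^a\binom aj\alpha^{2j}\,\frac{\binom{n_c}j}{\binom bj}\le\sum_{j=0}^{n_c}\binom{n_c}j\alpha^{2j}=(1+\alpha^2)^{n_c}.\qedhere
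\]
\end{proof}

Let $G$ be the event that $f(P\cup T)\ge\frac\alpha4f(O)$. Since $f(P\cup T)\le f(O)$ always holds, Claim~\ref{cl:value} gives $\nu(G)\ge\alpha/4$. By the Cauchy--Schwarz inequality and Claim~\ref{cl:chi},
\[
\frac{\alpha^2}{16}\le\nu(G)^2\le\mu(G)\sum_{T\in G}\frac{\nu(T)^2}{\mu(T)}\le\mu(G)\,(1+\alpha^2)^{|K|}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

The set $P=O\setminus K$ is feasible for every residual instance. So each $S_j$ is well defined, and $S_j\cup T_j\in\cF$.

Since $|K|\le2k$, Lemma~\ref{lem:key} gives $\mu(G)\ge1/R$. With probability at least $1-1/e$, therefore, some $T_j$ has $f(P\cup T_j)\ge\frac\alpha4f(O)$. Condition on such a choice of $T_1,\dots,T_R$. If $P=\emptyset$, then $T_j$ itself is feasible and has at least this value. Otherwise,
\[
\EE f(S_j\cup T_j)\ge\EE f_{T_j}(S_j)\ge\tfrac1{12}f(P\cup T_j)\ge\tfrac\alpha{48}f(O).
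\]
The ratio is at least $(1-1/e)\alpha/48\ge\alpha/80$. The first pass uses $O(k)$ memory. Each of the $R$ runs uses $O(k)$ memory and $O(k)$ oracle calls per element. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

Let $W=ps$. By taking $c_0$ large, we may assume that $W$ exceeds any given absolute constant.

\paragraph{Algorithm}
Let $\alpha=\min\{1,\sqrt{\ln W/(12k)}\}$. Then $\alpha^{-2}=O(k)$ and $e^{2\alpha^2k}\le W^{1/6}$, so $kR=O(k^2W^{1/6})=O(W^{5/6})$. Spread the $R$ runs of Algorithm~\ref{alg:two} evenly over passes $2,\dots,p$. Draw each $T_j$ only when its run starts, and keep only $K$ and the best solution between passes. During the first pass, also run $\cA$ on the original instance. The memory is $O(k+kR/p)=O(k+sW^{-1/6})$, which is at most $s$ for large $c_0$. The ratio is at least $\max\{q/6,\alpha/80\}$.

\paragraph{Hardness}
Let $\epsilon=\sqrt{48\ln W/k}$. If $\epsilon>1/4$, the trivial bound of $1$ on the ratio suffices. Otherwise apply Theorem~\ref{thm:hard} with $N=W^4=e^{\epsilon^2k/12}$, noting that $k\ge12/\epsilon^2$. On these instances a word has $O(\log W)$ bits, and $\epsilon^5\ge k^{-5/2}\ge1/W$. A ratio of $1-e^{-q}+4\epsilon$ would thus imply $W\log W=\Omega(W^3)$, which is false for large $W$. So the ratio is below $q+28\sqrt{\ln W/k}$. \qed

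\section{One-Pass Algorithm -- Proof of Theorem~\ref{thm:one}}\label{app:one}

\subsection{Auxiliary objectives}

We use the classical monotone closure. If $g$ is submodular, then $S\mapsto\min_{X\supseteq S}g(X)$ is monotone and submodular. For submodularity, take minimizers $X,X'$ for $S,S'$, and note that $X\cup X'\supseteq S\cup S'$ and $X\cap X'\supseteq S\cap S'$.

For $D\subseteq U$ and $S\subseteq U\setminus D$, define
\[
\kappa_D(S)=\min\{f(X):S\subseteq X\subseteq U\setminus D\}.
\]
This function is monotone and submodular, and $0\le\kappa_D\le f$. It can only increase when $D$ grows.

Let $L=\lceil\sqrt{k/(\gamma d)}\rceil$. For a guess $\tau>0$ of $f(O)$, let $\lambda=L\tau/k$ and
\[
h(S)=\min\{f(X)+\lambda|X\setminus S|:S\subseteq X\subseteq U\}.
\]
Then $0\le h\le f$, and $h(S)+\lambda|S|$ is the monotone closure of $f(X)+\lambda|X|$. So $h$ is submodular, and
\begin{equation}\label{eq:lip}
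h(S\cup T)\ge h(S)-L\tau\qquad\text{whenever }|T|\le k .
\end{equation}

\subsection{A sieve}

A \emph{budget} is a vector $(b_0,b_1,\dots,b_C)$ of non-negative integers. A set $S$ \emph{fits} the budget if $|S|\le b_0$ and $|S\cap V_c|\le b_c$ for all $c$.

The \emph{sieve} is a threshold rule in the spirit of~\cite{BMKK14}. It builds a set $A$, initially empty. It rejects all elements if $b_0=0$, and it rejects all colors with $b_c=0$. Otherwise it uses the prices
\[
y_0=\frac\tau{108\,b_0},\qquad y_c=\frac{\tau\,2^{j_c}}{108\,C\,b_c},\qquad\text{where } j_c=\Big\lfloor\frac{|A\cap V_c|}{432\,L\,b_c}\Big\rfloor .
\]
It adds an arriving element $e$ of color $c$ to $A$ if $h(A)<2L\tau$ and $h(e\mid A)\ge y_0+y_c$.

\begin{lemma}\label{lem:sieve}
The final set $A$ has size $O(Lb_0)$ and is a union of $O(L\gamma)$ sets that fit the budget. Let $Q$ be a subset of the sieve's input that fits the budget, and let $T$ be a set of at most $k$ elements outside that input. If $h(A\cup Q\cup T)\ge\tau/18$, then $h(A\cup T)\ge\tau/36$.
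\end{lemma}

\begin{proof}
The case $b_0=0$ is trivial, and colors with $b_c=0$ play no role. Consider any moment at which $h(A)<2L\tau$. If $j_c\ge1$, then $432Lb_c$ elements of color $c$ were accepted with marginal at least $y_c/2$. The marginals of all accepted elements are positive and sum to $h(A)$. Therefore
\[
\sum_{c:\,j_c\ge1}b_cy_c\le\frac{h(A)}{216L}<\frac\tau{108}.
\]
The colors with $j_c=0$ add at most $\tau/108$ to this sum, so
\begin{equation}\label{eq:price}
b_0y_0+\sum_cb_cy_c\le\tau/36 .
\end{equation}
It also follows that $2^{j_c}\le C$ for all $c$. With $J=432L(1+\lceil\log_2C\rceil)$, this gives $|A\cap V_c|<Jb_c$. Moreover, $|A|<2L\tau/y_0=216Lb_0$.

These strict bounds hold just before every acceptance. So at the end $|A\cap V_c|\le Jb_c$ and $|A|\le216Lb_0\le Jb_0$. Sort $A$ by color and deal it cyclically into $J$ sets. Each of them fits the budget.

For the last claim, suppose first that the final set has $h(A)\ge2L\tau$. Then $h(A\cup T)\ge L\tau$ by~\eqref{eq:lip}. Otherwise, every $e\in Q\setminus A$ of color $c$ was rejected because its marginal was below the price at that time. Marginals only fall and prices only rise, so $h(e\mid A\cup T)\le y_0+y_c$ with the final prices. Since $Q$ fits the budget, submodularity and~\eqref{eq:price} give $h(A\cup Q\cup T)\le h(A\cup T)+\tau/36$.
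\end{proof}

\subsection{The algorithm}

The following three routines run in parallel. At the end, the algorithm returns the best feasible subset of all stored elements.

\begin{enumerate}
\item Store the set $B$ consisting of the first $2\ell_c$ elements of each color $c$. It contains $K$, and it contains a feasible set.

\item Let $\eta$ be the power of $1/2$ in $\big(\frac d{4k},\frac d{2k}\big]$. Draw $\lceil(8k/d)^d\rceil$ independent sets $D\subseteq U$. Each contains every element with probability $\eta$, and does so $2k$-wise independently. Such a set is described in $O(k)$ words by a random polynomial of degree below $2k$ over a field of characteristic two. For each $D$, run the algorithm of Theorem~\ref{thm:prior}(a) on $V\setminus D$ with objective $\kappa_D$ and the original bounds. Ignore runs that do not produce a feasible set.

\item Let $\tau$ range over $O(\log(2\Delta))$ powers of two, chosen so that one of them has $\tau\le f(O)<2\tau$ whenever $f(O)>0$. Let $k_0=k-\sum_c\ell_c$. For each $\tau$ and each of the budgets $(k,\ell_1,\dots,\ell_C)$ and $(k_0,u_1,\dots,u_C)$, run two sieves. The first reads $V\setminus B$ and produces $A_1$. The second reads the elements rejected by the first and produces $A_2$.
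\end{enumerate}

Each sieve stores $O(Lk)=O(k^2)$ elements, so the memory is as claimed.

\subsection{Analysis}

Assume $f(O)>0$, and fix the guess with $\tau\le f(O)<2\tau$.

\paragraph{Case 1: $h(O)<\tau/2$}
There is a set $Y\subseteq U\setminus O$ with $f(O\cup Y)+\lambda|Y|<\tau/2$. It is nonempty, and $|Y|<k/(2L)$. Split $Y$ into $b\le1+k/(2Ld)$ blocks $Y_1,\dots,Y_b$ of size at most $d$. Let $X_i$ attain the minimum in $\kappa_{Y_i}(O)$, and let $X=\bigcap_iX_i$. Then $X\cap(O\cup Y)=O$. By subadditivity,
\[
\tau\le f(O)\le f(O\cup Y)+f(X)<\frac\tau2+\sum_{i=1}^b\kappa_{Y_i}(O).
\]
So some block has $\kappa_{Y_i}(O)\ge\tau/(2b)$.

A set $D$ from routine~2 contains $Y_i$ and avoids $O$ with probability at least
\[
\eta^d(1-\eta)^k\ge\eta^d4^{-\eta k}\ge(d/(8k))^d .
\]
Here we used $|Y_i\cup O|\le2k$ and $\eta\le1/2$. So with probability at least $1-1/e$, some $D$ has both properties. The set $O$ is feasible for the corresponding run, whose output $S$ therefore satisfies
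\[
f(S)\ge\kappa_D(S)\ge\tfrac14\kappa_D(O)\ge\tfrac14\kappa_{Y_i}(O)\ge\frac\tau{8b}.
\]
Since $b=O(\sqrt{\gamma k/d})$, this is the claimed ratio.

\paragraph{Case 2: $h(O)\ge\tau/2$}
Fix $T\subseteq O\cap K$ with exactly $\ell_c$ elements of each scarce color. Call a set $X$ of stored elements \emph{completable} if
\[
X\supseteq T,\qquad|X\cap V_c|\le u_c\ \text{ for all }c,\qquad\sum_c\max\{|X\cap V_c|,\ell_c\}\le k .
\]
If such a set has fewer than $\ell_c$ elements of color $c$, then $c$ is not scarce. So $B\setminus X$ has at least $2(\ell_c-|X\cap V_c|)$ elements of that color. Hence there are disjoint sets $F,F'\subseteq B\setminus X$ such that $X\cup F$ and $X\cup F'$ are both feasible. As in~\cite{LMNS09}, subadditivity shows that one of them has value at least $f(X)/2\ge h(X)/2$.

The assumption $d\le k/\gamma$ gives $L\gamma\le2\sqrt{\gamma k/d}$. It therefore suffices to find a completable set $X$ with $h(X)=\Omega(\tau/(L\gamma))$.

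The set $O\cap B$ is completable. So is $S\cup T$, for every stored set $S\subseteq V\setminus B$ that fits one of the two budgets. Split $O\setminus B$ into $Q_1$ and $Q_2$, where $Q_1$ takes $\ell_c$ elements of each color $c$, or all of them if there are fewer. Then $Q_1$ fits the first budget and $Q_2$ fits the second. By subadditivity,
\[
\tau/2\le h(O\cap B)+h(Q_1\cup T)+h(Q_2\cup T).
\]
If $h(O\cap B)\ge\tau/6$, we are done. Otherwise $h(Q\cup T)\ge\tau/6$ for some $Q\in\{Q_1,Q_2\}$.

Let $A_1,A_2$ be the outputs of the two sieves for the budget of $Q$. We follow the argument of~\cite{GRST10}. Since $A_1\cap A_2=\emptyset$, the sets $A_1\cup Q\cup T$ and $A_2\cup(Q\setminus A_1)\cup T$ intersect in $(Q\setminus A_1)\cup T$. Two applications of subadditivity give
\[
\tau/6\le h\big((Q\cap A_1)\cup T\big)+h\big(A_1\cup Q\cup T\big)+h\big(A_2\cup(Q\setminus A_1)\cup T\big).
\]
One of the three terms is at least $\tau/18$. If it is the first, we are done, because $(Q\cap A_1)\cup T$ is completable. Otherwise Lemma~\ref{lem:sieve} gives $h(A_i\cup T)\ge\tau/36$ for some $i\in\{1,2\}$. The same lemma writes $A_i$ as a union of $O(L\gamma)$ sets that fit the budget. By subadditivity, one of these sets $S$ has $h(S\cup T)=\Omega(\tau/(L\gamma))$, and $S\cup T$ is completable. \qed

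\end{document}
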